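# The posterior of hierarchical shot-noise Cox process mixtures given the data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical shot-noise Cox process (HSNCP) mixtures cluster observations across groups without forcing the groups to share atoms. Their posterior has been characterized only conditionally on the latent parameters of the mixture, which are never observed. We describe the large-sample posterior given the observations alone, for a Gaussian location kernel and data from finite mixtures. For gamma child processes and an arbitrary mother process, the posterior is approximated in total variation by an explicit law, and $n$ observations act on the mother process as $\sqrt n$ latent parameters would. For stable children, and for generalized gamma children of a gamma mother, we obtain a limit driven by a Gaussian process. We also determine when clusters remain shared. Within the generalized gamma family, and under tail conditions on the prior, clusters fragment across groups if and only if the children are exponentially tilted and the mother has a positive index.

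## 1 Introduction

When related groups of data are analysed together, one often wants to know which subpopulations they have in common. The hierarchical Dirichlet process (Teh et al., 2006) and its extensions (Camerlenghi et al., 2019; Catalano and Del Sole, 2025) declare a cluster common to two groups when their mixing measures share an atom. A large sample detects even a small shift between two components, and the common cluster then breaks into group-specific pieces.

Carminati, Beraha, Camerlenghi and Guglielmi (2025), henceforth CBCG, proposed the HSNCP mixture to avoid this fragmentation. The atoms of each group are scattered around the points of a shared mother process, and a cluster consists of all the offspring of one such point. Their main result, Theorem 3.3, represents the posterior of each mixing measure as a sum of three parts: fixed atoms, further offspring of the occupied mother points, and a tilted copy of the prior. It belongs to a line of posterior representations that includes James et al. (2009) and Beraha et al. (2025a,b).

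That representation is conditional on the latent parameter of every observation. It yields a Gibbs sampler, but leaves the posterior given the data as a mixture over all latent configurations. In particular it does not say whether fragmentation is avoided. Suppose that two groups each have a component near $-4$. Does the posterior still link the two components as the samples grow?

We remove the conditioning on the latent parameters, asymptotically, and answer this question. For gamma children, Theorem 3.1 shows that the three-part representation holds given the data, with explicit parameters and for every Lévy density of the mother. Theorem 3.2 gives the limit for two families of children with a positive index. Theorem 4.1 characterizes the mothers of gamma children for which the posterior clustering converges. Theorem 4.2 shows that the remaining generalized gamma specifications fragment at a polynomial rate. Hence gamma mothers do keep clusters shared, whereas some specifications used by CBCG eventually separate even identical groups.

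The closest asymptotic results concern a single Dirichlet process mixture fitted to a finite mixture. Hairault et al. (2022) bound its marginal likelihood from above. Ascolani (2026) gives an explicit lower bound and shows that the superfluous mass is at most $n^{-1/2+\delta}$, in analogy with Rousseau and Mengersen (2011). He leaves open random concentration parameters and priors of Pitman–Yor type, and the HSNCP has features of both. Ascolani et al. (2023) show, for certain kernels, that a random concentration parameter is driven to zero. The same mechanism acts here on the total mass of the mother. None of these works gives a limit law for the posterior or treats a second level of clustering.

Section 2 sets out the model and the assumptions. Section 3 contains the posterior limits, and Section 4 the results on clustering. A discussion follows. All proofs are in the supplementary material.

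## 2 HSNCP mixtures and the sampling framework

### 2.1 Background on the HSNCP

For a measure $\mu$, write $\mu(u)=\int u\,d\mu$ and let $|\mu|$ be its total mass. Densities are identified with measures. Let $f(y\mid x)$ be the $N(x,I_d)$ density, to which any known covariance can be reduced, and put $f_\mu=\int f(\cdot\mid x)\mu(dx)$.

The mother process $\Lambda=\sum_j\delta_{(\gamma_j,\tau_j)}$, listed by decreasing jumps, is Poisson with mean measure $\rho_0(\gamma)d\gamma\,G_0(d\tau)$. Here $G_0$ is a probability measure on a Polish space, $\int\rho_0=\infty$ and $\int\min(1,\gamma)\rho_0(\gamma)d\gamma<\infty$. Its law is denoted by $\mathsf P$. Given probability densities $k(\cdot,\tau)$ on $\mathbb R^d$, set
$$\alpha=\sum_j\gamma_j,\qquad \eta(x)=\sum_j\gamma_jk(x,\tau_j).$$
Write $\mathrm{CRM}(\cdot)$ for the law of a completely random measure with the given Lévy intensity. For groups $\ell=1,\dots,g$, the model is
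$$\tilde\mu_{\ell j}\mid\Lambda\overset{ind}{\sim}\mathrm{CRM}\big(\rho(s)ds\,\gamma_jk(x,\tau_j)dx\big),\qquad \tilde\mu_\ell=\sum_j\tilde\mu_{\ell j},$$
$$\tilde p_\ell=\tilde\mu_\ell/|\tilde\mu_\ell|,\qquad Y_{\ell i}\mid\tilde p_\ell\overset{ind}{\sim}f_{\tilde p_\ell},\quad i\le n_\ell .$$
An atom of $\tilde\mu_{\ell j}$ has *label* $j$. Two observations are in the same cluster when the atoms that generate them have the same label. The prior is denoted by $\Pi$.

The children are generalized gamma processes:
$$\rho(s)=\frac{a}{\Gamma(1-\sigma)}s^{-1-\sigma}e^{-bs},\qquad a>0,\quad 0\le\sigma<1,\quad b\ge0,\quad(\sigma,b)\ne(0,0).\tag{1}$$
They are gamma processes if $\sigma=0$ and stable processes if $b=0$. Rescaling the jumps leaves $\tilde p_\ell$ unchanged, so we take $b\in\{0,1\}$. When $\rho_0$ has the form (1), its parameters are $a_0,\sigma_0,b_0$. Finally, let
$$\psi(u)=\int(1-e^{-us})\rho(s)ds,\qquad \kappa_0(v,r)=\int\gamma^re^{-v\gamma}\rho_0(\gamma)d\gamma,$$
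$$m(x_1,\dots,x_r)=\int\prod_{i}k(x_i,\tau)\,G_0(d\tau),$$
and define $\psi_0$ from $\rho_0$ as $\psi$ is defined from $\rho$.

### 2.2 The posterior given the latent parameters

Suppose that samples from the $\tilde p_\ell$ are observed directly. CBCG introduce auxiliary variables $U_1,\dots,U_g$ and a partition $T$ of the distinct values, with blocks $B_j$ of sizes $\zeta_j$. Put $V=\sum_\ell\psi(U_\ell)$. Their Theorem 3.3 describes the posterior given these variables.

Each block has a mother point, with law proportional to
$$e^{-V\gamma}\gamma^{\zeta_j}\rho_0(\gamma)d\gamma\ \prod_{x\in B_j}k(x,\tau)\,G_0(d\tau).\tag{2}$$
(The sign of the exponent is the one in their proof.) The other mother points form an independent Poisson process with mean measure
$$e^{-V\gamma}\rho_0(\gamma)d\gamma\,G_0(d\tau).\tag{3}$$
Each $\tilde\mu_\ell$ has atoms at its observed values, together with offspring of all the mother points, with Lévy density $e^{-U_\ell s}\rho(s)$.

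### 2.3 Assumptions and leading atoms

Under the true law $P^*$, the observations are independent and $Y_{\ell i}$ has density $f^*_\ell=f_{p^*_\ell}$, where
$$p^*_\ell=\sum_{h=1}^{K_\ell}w^*_{\ell h}\delta_{x^*_{\ell h}} .$$
The weights are positive and the atoms are distinct within each group. We write $\iota=(\ell,h)$ and $K=\sum_\ell K_\ell$. As $n\to\infty$ through the integers, $n_\ell/n\to\pi_\ell\in(0,\infty)$. Define
$$\chi(x)=\max_\ell\Big\{\int \frac{f(y\mid x)^2}{f_\ell^*(y)}dy\Big\}^{1/2},\qquad\text{so that}\quad 1\le\chi(x)\le Ce^{|x|^2/2+C|x|}.$$
The first two of the following conditions are assumed throughout. The third is needed only for Theorem 4.2.

- **(A1)** $k>0$, and $\bar k(\tau)=1+\sup_xk(x,\tau)+\operatorname{Lip}k(\cdot,\tau)$ has all moments under $G_0$.
- **(A2)** $\int\psi(\chi(x))\,m(x)dx<\infty$.
- **(A3)** $k$ is bounded, and $k(x,\tau)\ge e^{-C(1+|x|^2)}$ for all $x$ and all $\tau$ in a set $\Theta_0$ with $G_0(\Theta_0)>0$.

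For gamma children, (A2) holds for every truth if $m$ has a finite second moment. Thus (A1) and (A2) cover the choice made by CBCG: a Gaussian $k$ whose mean is normal and whose variance is inverse gamma with shape above one. For $\sigma>0$, all three conditions hold if that variance is restricted to an interval $[s_1^2,s_2^2]\subset(0,\infty)$ with $\sigma(s_0^2+s_2^2)<1$, where $s_0^2$ is the prior variance of the mean.

Fix balls $\mathcal V_\iota$ around the $x^*_\iota$, disjoint within each group and small enough for Lemma A.2. The *leading atom* $\iota=(\ell,h)$ is the heaviest atom of $\tilde\mu_\ell$ in $\mathcal V_\iota$. Let $\phi_\iota$ be its location and $j_\iota$ its label. Dividing $\tilde\mu_\ell$ by the total mass of its leading atoms gives
$$\tilde p_\ell=\frac{p_{\vartheta_\ell}+q_\ell}{1+|q_\ell|},\qquad p_{\vartheta_\ell}=\sum_hw_{\ell h}\delta_{\phi_{\ell h}},\qquad\sum_hw_{\ell h}=1.\tag{4}$$
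The measure $q_\ell$ contains all the other atoms. The vector $\vartheta_\ell$ collects the locations and $K_\ell-1$ of the weights, and has dimension $d_\ell=K_\ell(d+1)-1$. At its true value $\vartheta^*_\ell$, the finite mixture has score $\dot l_\ell$ and Fisher information $I_\ell$. This matrix is nonsingular, because Gaussian densities with distinct means and their first derivatives are linearly independent.

From now on $T$ is the partition of the $K$ leading atoms by their labels, with blocks $B_j$ of sizes $\zeta_j$. We write $x^*_B=(x^*_\iota)_{\iota\in B}$.

## 3 The posterior given the data

### 3.1 Gamma children

Let $\sigma=0$, $u_n=\sqrt n-1$ and $v_n=g\psi(u_n)=(ag/2)\log n$. Define a law $\Pi^*_n$ as follows.

(i) The pair $(T,V)$ has density proportional to
$$(v-v_n)^{g-1}e^{-\psi_0(v)}\prod_{j=1}^{|T|}\kappa_0(v,\zeta_j)\,m(x^*_{B_j}),\qquad v>v_n.\tag{5}$$

(ii) Given $(T,V)$, the blocks have independent mother points with laws (2), evaluated at the true atoms. The rest of $\Lambda$ is an independent Poisson process with mean measure (3).

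(iii) Given these variables, the $q_\ell$ are independent with law $\mathrm{CRM}(e^{-u_ns}\rho(s)ds\,\eta(x)dx)$.

(iv) Independently of the rest and of each other,
$$\vartheta_\ell\sim N\Big(\vartheta^*_\ell+(n_\ell I_\ell)^{-1}\sum_i\dot l_\ell(Y_{\ell i}),\ (n_\ell I_\ell)^{-1}\Big).$$

**Theorem 3.1.** *Let the children be gamma processes and let $\rho_0$ be arbitrary. The posterior law of $(\Lambda,(j_\iota),(\vartheta_\ell),(q_\ell))$ satisfies*
$$\|\Pi(\cdot\mid Y)-\Pi^*_n\|_{TV}\to0\qquad\text{in }P^*\text{-probability}.$$
*Moreover, consider latent samples of sizes $N_\ell\asymp\sqrt n$ whose distinct values are the true atoms. The total variation distance between the posterior of $(\Lambda,(j_\iota))$ given these samples and its posterior given $Y$ tends to zero in probability.*

Splitting $\eta$ according to (ii) turns (4) into
$$\tilde p_\ell\ \propto\ \sum_{h}w_{\ell h}\delta_{\phi_{\ell h}}+\sum_{j=1}^{|T|}q_{\ell j}+q_\ell',$$
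where $q_{\ell j}$ is the offspring of the $j$th occupied mother point and $(q'_\ell)_\ell$ is a tilted HSNCP. This is the representation of CBCG, now conditional on the data alone. The partition involves only $K$ items, and the observations enter only through (iv). The square root arises because noisy data exclude an additional atom at a fixed location only when its weight exceeds $n^{-1/2}$ in order.

### 3.2 Children with a positive index

When $\sigma>0$, the remainder $q_\ell$ does not drop out of the likelihood. Calling the gamma children case (I), we consider two further cases:

- **(II)** $\sigma>0$, $b=1$, and the mother is a gamma process;
- **(III)** $\sigma>0$, $b=0$, and the mother is arbitrary.

In case (II), let $\Lambda^{(n)}$ be $\Lambda$ with its jumps multiplied by $n^{\sigma/2}$. Under $\mathsf P$, the mass $\alpha$ is independent of the normalized jumps and the locations. Obtain $\mathsf P^\infty$ by replacing the law of $\alpha$ with $\alpha^{a_0-1}d\alpha$. In case (III), let $\Lambda^{(n)}$ be $\Lambda$ with its jumps divided by $\alpha$, and let $\mathsf P^\infty$ be its law. In both cases put
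$$\omega_n=\big(\Lambda^{(n)},(j_\iota),(\sqrt n(\vartheta_\ell-\vartheta^*_\ell))_\ell,(\sqrt n\,q_\ell)_\ell\big).$$

Give $t>0$ the measure $t^{-\sigma K_\ell-1}e^{-bt}dt$ and, independently, give $\nu$ the stable law $\mathrm{CRM}(as^{-1-\sigma}ds\,\eta(x)dx/\Gamma(1-\sigma))$. Let $\mathsf Q^\infty_{\eta,\ell}$ be the image measure of $\nu/t$. On points $\omega=(\Lambda,(j_\iota),(\xi_\ell),(r_\ell))$, define
$$\mathsf R(d\omega)=\prod_\iota\gamma_{j_\iota}k(x^*_\iota,\tau_{j_\iota})\ \mathsf P^\infty(d\Lambda)\prod_\ell d\xi_\ell\,\mathsf Q^\infty_{\eta,\ell}(dr_\ell),$$
$$L(\omega)=\prod_\ell e^{W_\ell(S_\ell)-\|S_\ell\|^2/2},\qquad S_\ell=\sqrt{\pi_\ell}\,\big(\xi_\ell^\top\dot l_\ell+f_{r_\ell}/f^*_\ell-|r_\ell|\big).$$
The norm is that of $L^2(f^*_\ell)$, and the $W_\ell$ are independent, measurable isonormal Gaussian processes on these spaces. By (A2), $r_\ell(\chi)<\infty$ for $\mathsf R$-almost every $\omega$, so $S_\ell\in L^2(f_\ell^*)$.

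**Theorem 3.2.** *In cases (II) and (III), $0<\int L\,d\mathsf R<\infty$ almost surely. For bounded measurable functions $\Phi$, jointly for finitely many of them,*
$$E\{\Phi(\omega_n)\mid Y\}\ \longrightarrow\ \frac{\int\Phi L\,d\mathsf R}{\int L\,d\mathsf R}\qquad\text{in distribution.}$$
*In particular, the posterior probability of each value of $T$ converges in distribution to an almost surely positive limit.*

In all three cases the leading atoms converge at the rate $n^{-1/2}$, and the remaining mass is at most of that order, with no logarithmic loss.

## 4 Clustering across groups in large samples

For gamma children, the limiting clustering is governed by the function
$$\theta(v)=\kappa_0(v,1)^2/\kappa_0(v,2).$$

**Theorem 4.1.** *Let the children be gamma processes, and let $m$ have a finite second moment. The posterior law of $T$ converges in probability for every choice of the finite mixtures $p^*_\ell$ if and only if $\theta(v)$ has a limit $\theta\in[0,\infty]$ as $v\to\infty$. For $0<\theta<\infty$, the limit law is proportional to*
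$$\theta^{|T|}\prod_{j=1}^{|T|}(\zeta_j-1)!\ m(x^*_{B_j}).\tag{6}$$
*It is concentrated on the one-block partition if $\theta=0$, and on the partition into singletons if $\theta=\infty$.*

The law (6) is the posterior of a Dirichlet process mixture with kernel $k$ whose data are the true atoms. No mother yields any other nondegenerate limit for all truths. This parallels the classification of limits of exponential families by Balkema et al. (1999).

**Example 1 (Gamma mother).** Here $\theta(v)=a_0$. Two groups with one component each, at $x$ and $x'$, are linked with limiting probability $m(x,x')/\{m(x,x')+a_0m(x)m(x')\}$. The effect of $k$ and $G_0$ never vanishes, which agrees with the prior sensitivity in the simulations of CBCG.

**Example 2 (Generalized gamma mother).** If $\sigma_0>0$, then $\theta(v)=a_0(v+b_0)^{\sigma_0}/(1-\sigma_0)\to\infty$. The leading atoms end up in separate clusters, even when all the groups have the same distribution.

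**Example 3 (A mother with few small jumps).** If $\rho_0(\gamma)=1/\{\gamma\log(1/\gamma)\}$ on $(0,1/2)$, then $\kappa_0(v,r)\sim(r-1)!\,v^{-r}/\log v$ and $\theta=0$. All the components merge into one cluster, however far apart they are.

To measure sharing by all the atoms, define for $\ell\ne\ell'$ the overlap
$$O_{\ell\ell'}=\sum_j\frac{|\tilde\mu_{\ell j}|}{|\tilde\mu_\ell|}\,\frac{|\tilde\mu_{\ell' j}|}{|\tilde\mu_{\ell'}|}.$$
Its posterior mean is the probability that new observations from the two groups fall in the same cluster.

**Theorem 4.2.** *Let $\sigma>0$ and $b=1$, and let the mother be generalized gamma with $\sigma_0>0$. Assume (A3) and put $\beta=\sigma\sigma_0$. For some constant $C$, both $E(O_{\ell\ell'}\mid Y)$ and $\Pi(|T|<K\mid Y)$ are*
$$O_{P^*}\big(n^{-\beta(1-\sigma)/(2+\beta)}(\log n)^C\big).$$

**Corollary 4.3.** *Let $\rho$ and $\rho_0$ both have the form (1), and assume (A3) if $\sigma$, $b$ and $\sigma_0$ are all positive. If $b>0$ and $\sigma_0>0$, then $E(O_{\ell\ell'}\mid Y)\to0$ in probability. In every other case it converges in distribution to an almost surely positive limit.*

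## 5 Discussion

The large-sample behaviour of an HSNCP mixture depends on the small jumps of the mother. With exponentially tilted children, the posterior explains the absence of additional components by making the mother's total mass small. A gamma mother keeps its normalized weights when this happens. A mother with a positive index breaks into many small jumps, and the clusters break with it. Matching prior correlations does not detect this difference. Among generalized gamma specifications, one should use a gamma mother or stable children if clusters are meant to remain shared.

Unlike the identity of CBCG, our results are asymptotic. They assume finite true mixtures and a Gaussian kernel with known covariance, so they do not cover the hyperprior that CBCG place on the variance of $f$. For $\sigma>0$, condition (A2) requires light tails of $m$. In the setting of Theorem 4.2 we determine the limiting clustering but not the whole posterior, and we do not claim that the rate is sharp.

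# Supplementary material

## A Proofs

### A.1 Preliminary lemmas

Positive constants $c,C$ may change from line to line. Let $L_n=\prod_{\ell,i}f_{\tilde p_\ell}(Y_{\ell i})/f^*_\ell(Y_{\ell i})$, and let $\tilde\Pi_n=L_n\Pi$ be the unnormalized posterior. Put $d_*=\sum_\ell d_\ell$.

In case (III), multiplying all the $\gamma_j$ by a constant only rescales the children, as noted by Catalano and Del Sole (2025). In that case we therefore normalize the jumps of $\Lambda$, so that $\alpha=1$.

Let $\bar\eta=\eta/\alpha$ and $H=\alpha^{-1}\sum_j\gamma_j\bar k(\tau_j)\ge1$. Given the jumps, the $\tau_j$ are i.i.d. from $G_0$. Hence
$$E(H^r\mid\text{jumps})\le C_r,\quad E\{\bar\eta(u)\mid\text{jumps}\}=m(u),\quad c\le E\Big\{\prod_\iota\bar\eta(x^*_\iota)\,\Big|\,\text{jumps}\Big\}\le C.\tag{7}$$
The first bound is Jensen's inequality. The last expectation is a convex combination, over partitions, of the positive numbers $\prod_jm(x^*_{B_j})$.

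We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Xi$ with $\sigma$-finite mean measure $\mathsf n$ and a function $\Phi\ge0$,
$$E\sum_{z_1,\dots,z_r\in\Xi}^{\ne}\Phi\Big(z_1,\dots,z_r,\Xi-\sum_i\delta_{z_i}\Big)=\int E\,\Phi(z_1,\dots,z_r,\Xi)\prod_i\mathsf n(dz_i).$$
Let $P_\eta$ be the law $\mathrm{CRM}(\rho(s)ds\,\eta(x)dx)$. Let $\mathsf Q_{\eta,\ell}$ be the image of $t^{-\sigma K_\ell-1}e^{-bt}dt\,P_\eta(d\nu)$ under $(t,\nu)\mapsto\nu/t$.

**Lemma A.1.** *The prior law of $(\Lambda,(j_\iota),\vartheta,q)$ is the measure*
$$\Big\{\frac a{\Gamma(1-\sigma)}\Big\}^K\prod_\iota w_\iota^{-1-\sigma}\gamma_{j_\iota}k(\phi_\iota,\tau_{j_\iota})\ \mathsf P(d\Lambda)\,d\vartheta\prod_\ell\mathsf Q_{\eta,\ell}(dq_\ell),$$
*restricted to the set where, for each $\iota=(\ell,h)$, $\phi_\iota\in\mathcal V_\iota$ and $q_\ell$ has no atom in $\mathcal V_\iota$ heavier than $w_\iota$.*

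*Proof.* Given $\Lambda$, apply the Mecke formula to the labelled atoms of $\tilde\mu_\ell$, with $r=K_\ell$. Write the selected jumps as $s_h=tw_h$, a change of variables with Jacobian $t^{K_\ell-1}$, and use (1). ∎

Given $\Lambda$ and the $\tilde\mu_\ell$, the labels of distinct atoms are independent, and an atom at $x$ has label $j$ with probability $\gamma_jk(x,\tau_j)/\eta(x)$. This remains true given $Y$, since the likelihood does not involve the labels.

In case (I), $|\nu|$ is $\mathrm{Gamma}(a\alpha,1)$ and independent of $\nu/|\nu|$. Integrating out $t$ gives
$$\mathsf Q_{\eta,\ell}(dq)=\Gamma(a\alpha)(1+|q|)^{-a\alpha}\mathsf L_\eta(dq),\qquad\int e^{-q(u)}\mathsf L_\eta(dq)=e^{-a\eta(\log u)}.\tag{8}$$
Here $\mathsf L_\eta(dq)=e^{|q|}P_\eta(dq)$ is the measure studied by Tsilevich et al. (2001). The second identity is the exponential formula for $P_\eta$, valid when $\eta(|\log u|)<\infty$.

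We also need a Chernoff bound. Suppose that $b=1$ and that $B\subset\mathbb R^d$ satisfies $\eta(B)\ge\alpha/2$. For $y$ below a constant depending only on $\rho$,
$$\begin{aligned}E\big[e^{|\tilde\mu_\ell|/4}1\{\tilde p_\ell(B)\le y\}\mid\Lambda\big]&\le E\big[e^{|\tilde\mu_\ell|/2-\tilde\mu_\ell(B)/(4y)}\mid\Lambda\big]\\&\le \exp\Big[-\frac\alpha2\Big\{\psi\Big(\frac1{4y}-\frac12\Big)+\psi\Big(-\frac12\Big)\Big\}\Big]\le e^{-\alpha\psi(1/y)/20}.\end{aligned}\tag{9}$$
The last step uses the concavity and unboundedness of $\psi$.

The next lemma follows the testing approach of Ghosal et al. (2000). As in moment methods for mixtures (Wu and Yang, 2020), it uses a function that vanishes exactly at the true atoms:
$$\Delta_\ell(x)=\prod_h\big(1-e^{-|x-x^*_{\ell h}|^2/(4K_\ell)}\big)\ \asymp\ \min\Big(1,\min_h|x-x^*_{\ell h}|^2\Big).$$
Since $\bar\eta\le H$ and $|x|^{-1/2}$ is locally integrable, $\bar\eta(\Delta_\ell^{-1/4})\le CH$. The inequalities of Jensen and Markov then give
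$$e^{-\bar\eta(\log\Delta_\ell)}\le CH^4,\qquad\bar\eta(\Delta_\ell^\sigma)\ge cH^{-4},\qquad\bar\eta(\Delta_\ell\le y)\le CHy^{1/4}.\tag{10}$$

**Lemma A.2.** *There are bounded smooth functions $F_\ell:\mathbb R^d\to\mathbb R^{K_\ell(d+1)}$ with the following properties, provided the balls are small enough.*

*(a) For each $\delta>0$ there are data events $E_n$ with $P^*(E_n)\ge1-\delta$ and $E^*(1_{E_n}L_n)\le C_\delta\varpi_n$, where*
$$\varpi_n=\exp\Big[-cn\sum_\ell\big\{|\tilde p_\ell(F_\ell)-p^*_\ell(F_\ell)|^2+\tilde p_\ell(\Delta_\ell)^2\big\}\Big].$$

*(b) For all vectors $y$, all $\lambda>0$ and all $\underline w\in(0,1]$,*
$$\int_{\min_h w_{\ell h}\ge\underline w}\ \prod_hw_{\ell h}^{-1-\sigma}\,e^{-\lambda^2|p_{\vartheta_\ell}(F_\ell)-y|^2}d\vartheta_\ell\le C\,\underline w^{-K_\ell(d+2)}\lambda^{-d_\ell}.$$
*Also, $|p_{\vartheta_\ell}(F_\ell)-p^*_\ell(F_\ell)|\ge c|\vartheta_\ell-\vartheta^*_\ell|$ whenever all $w_{\ell h}\ge w^*_{\ell h}/2$.*

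*Proof.* Drop $\ell$. Consider the linear space of functions $x\mapsto\int u(y)f(y\mid x)dy$ with $u$ bounded. It contains the constants, the Gaussians $e^{-t|x-z|^2}$ with $0<t\le1/4$, and their derivatives. Hence it contains $\Delta$ and every polynomial multiple of $e^{-|x|^2/4}$. By Hermite interpolation, choose $F$ with components in this space so that the vectors $F(x^*_h)$ and $\partial_iF(x^*_h)$ form the standard basis.

(a) There is a bounded vector statistic whose mean under $f_p$ is $(p(F),p(\Delta))$ for every $p$. Let $E_n$ be the event that, in each group, its sample mean is within $M_0/\sqrt n$ of its true mean. For large $M_0$, Chebyshev's inequality gives $P^*(E_n)\ge1-\delta$. The quantity $E^*(1_{E_n}L_n)$ is the probability of $E_n$ under the densities $f_{\tilde p_\ell}$, and Hoeffding's inequality bounds it as stated.

(b) Put $z_h=w_h(\phi_h-x^*_h)$ and let $\varrho$ be the radius of the balls. Consider the map $(w,z)\mapsto\sum_hw_hF(x^*_h+z_h/w_h)$ on the convex set $\{w_h>0,\ |z_h|<\varrho w_h\text{ for all }h\}$. Its partial derivatives are $F(\phi_h)-\nabla F(\phi_h)(\phi_h-x^*_h)$ and $\nabla F(\phi_h)$. For small $\varrho$ its Jacobian is within $1/2$ of the identity in operator norm, so the map shrinks distances by a factor of at most two. This gives the second claim.

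It also shows that $\{|p_\vartheta(F)-y|\le x\}$ has volume at most $Cx^{d_\ell}$ in the coordinates $(w,z)$. Since $d\phi=\prod_hw_h^{-d}dz$, the first claim follows. ∎

**Lemma A.3.** *Let $p$ have the form (4), with $q(\chi)\le1$ and with $D=|\vartheta-\vartheta^*|$ below a small constant. Write $f_\vartheta=f_{p_\vartheta}$. Then*
$$\int(\sqrt{f_p}-\sqrt{f_\vartheta})^2\le Cq(\chi)\{q(\chi)+D\},\qquad\int f^*\log(f^*/f_p)\le C\{q(\chi)+D\}^2 .$$

*Proof.* Differentiation gives $|\log(f_\vartheta/f^*)(y)|\le CD(1+|y|)$. Minkowski's inequality gives $\|f_q/f^*\|\le q(\chi)$ in $L^2(f^*)$, and $|q|\le q(\chi)$.

The first integral is at most $2|q|^2+2\int\min(f_q^2/f_\vartheta,f_q)$. The region $\{f_\vartheta\ge f^*/2\}$ contributes at most $Cq(\chi)^2$. Its complement has $f^*$-probability at most $CD^2$, so by Cauchy–Schwarz it contributes at most $Cq(\chi)D$.

For the second, put $z=f_p/f^*$, so that $\|z-1\|\le C\{q(\chi)+D\}$. The integral equals $\int(z-1-\log z)f^*$. Where $z\ge1/4$, the bracket is at most $C(z-1)^2$. Where $z<1/4$, we have $f^*/f_\vartheta\ge1/(2z)>2$, so the bracket is at most $C\log^2(f^*/f_\vartheta)$. ∎

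### A.2 Localization of the posterior in cases (I)–(III)

Define
$$Z(\lambda)=E(\alpha^{K-g}\lambda^{-ag\alpha})\ \text{ in (I)},\qquad Z(\lambda)=\lambda^{-\sigma(K+a_0)}\ \text{ in (II)},\qquad Z(\lambda)=\lambda^{-\sigma K}\ \text{ in (III)},$$
and put $z_n=n^{-d_*/2}Z(\sqrt n)$.

In case (I), $P(\alpha<\delta)>0$ for every $\delta>0$, because $\alpha$ is infinitely divisible without drift. Thus, for $\lambda\ge2$ and $\delta,r>0$,
$$c_\delta\lambda^{-\delta}\le Z(\lambda)\le C,\qquad E(\alpha^{K-g+r}\lambda^{-ag\alpha})=o(Z(\lambda))\quad(\lambda\to\infty).\tag{11}$$
For the last relation, $\{\alpha\le\delta\}$ contributes at most $\delta^rZ(\lambda)$, and $\{\alpha>\delta\}$ contributes $O(\lambda^{-ag\delta/2})$.

In all three cases $z_n\ge n^{-C}$ for large $n$. Fix $A\ge1$ such that $n^{-aA/120}=o(z_n)$, and define
$$\mathcal D_\lambda(d\Lambda,dq)=1\{\alpha\le A\}(\alpha H)^K\,\mathsf P(d\Lambda)\prod_\ell e^{-\lambda q_\ell(\Delta_\ell)}\mathsf Q_{\eta,\ell}(dq_\ell).$$

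**Lemma A.4.** *For $\lambda\ge2$ and $\delta,M>0$,*
$$|\mathcal D_\lambda|\le CZ(\lambda),\qquad\mathcal D_\lambda(|q_\ell|>\delta)\le C_\delta\lambda^{-c}Z(\lambda),\qquad\limsup_{\lambda\to\infty}\frac{\mathcal D_\lambda(\lambda q_\ell(\chi)>M)}{Z(\lambda)}\le C\epsilon(M),$$
*where $\epsilon(M)=0$ in case (I) and $\epsilon(M)=M^{-\sigma/2}$ otherwise.*

*Proof.* For a function $u\ge0$, put $\mathcal E(u)=\int(1-e^{-\lambda q_\ell(u)})\,d\mathcal D_\lambda$. Then $\mathcal D_\lambda(\lambda q_\ell(u)>1)\le2\mathcal E(u)$. We apply this with $u=1/(\delta\lambda)$ and with $u=\chi/M$.

*Case (I).* By (8), (10) and $\Gamma(a\alpha)\le C/\alpha$, the integral over each $q_\ell$ is at most $C\alpha^{-1}\lambda^{-a\alpha}H^C$. With (7), this gives the first claim. Inserting $1-e^{-\lambda q_\ell(u)}$ multiplies this bound by
$$1-e^{-a\alpha\bar\eta(\log(1+u/\Delta_\ell))}\le\{a\alpha\,\bar\eta(\log(1+u/\Delta_\ell))\}^{1/2}.$$
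Cauchy–Schwarz, conditionally on the jumps, gives
$$\mathcal E(u)\le C\,E(\alpha^{K-g+1/2}\lambda^{-ag\alpha})\,\{m(\log(1+u/\Delta_\ell))\}^{1/2}.$$
For $u=1/(\delta\lambda)$ the last factor is $O(\lambda^{-1/8})$, since $\log(1+x)\le4x^{1/4}$. For $u=\chi/M$ it is finite by (A2). Now use (11).

*Cases (II) and (III).* The function $\psi$ is subadditive and satisfies $(a/\sigma)(x^\sigma-1)\le\psi(x)\le(a/\sigma)x^\sigma$. Put $y_\ell=\alpha(\lambda/t_\ell)^\sigma$. For $\alpha\le A$, (10) gives
$$\int e^{-\lambda\nu(\Delta_\ell)/t_\ell}P_\eta(d\nu)\le Ce^{-cy_\ell H^{-4}},$$
and $\alpha^{K_\ell}t_\ell^{-\sigma K_\ell-1}dt_\ell$ becomes $\sigma^{-1}\lambda^{-\sigma K_\ell}y_\ell^{K_\ell-1}dy_\ell$. Therefore
$$|\mathcal D_\lambda|\le C\lambda^{-\sigma K}E\Big[H^K\int e^{-b\lambda(\alpha/y_1)^{1/\sigma}}\prod_\ell y_\ell^{K_\ell-1}e^{-cy_\ell H^{-4}}dy_\ell\Big].$$
In case (III) the expectation is bounded by a moment of $H$. In case (II), $\alpha$ is independent of $(\bar\eta,H)$ and has density at most $C\alpha^{a_0-1}$. Integrating it out yields a factor $C(y_1\lambda^{-\sigma})^{a_0}$, and what remains is again bounded by a moment of $H$. This proves the first claim.

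By subadditivity, inserting $1-e^{-\lambda q_\ell(u)}$ multiplies the integrand by at most $C\{y_\ell\bar\eta(u^\sigma)\}^{1/2}$. The same calculation and Cauchy–Schwarz give $\mathcal E(u)\le CZ(\lambda)\,m(u^\sigma)^{1/2}$. The other two claims follow, using (A2). ∎

Let $\mathcal N=\{\alpha\le A,\ \sqrt n\max_\ell q_\ell(\chi)\le M,\ \sqrt n|\vartheta-\vartheta^*|\le M'\}$.

**Lemma A.5.** *With $E_n$ as in Lemma A.2, and with constants not depending on $M$ or $M'$,*
$$\limsup_n z_n^{-1}E^*\{1_{E_n}\tilde\Pi_n(\mathcal N^c)\}\le C\epsilon(M)+Ce^{CM^2-cM'^2}.$$

*Proof.* By Fubini's theorem it suffices to bound $\int_{\mathcal N^c}\varpi_n\,d\Pi$. We successively discard sets that contribute $o(z_n)$.

*Step 1.* Discard the set where some $|\tilde p_\ell(F_\ell)-p^*_\ell(F_\ell)|$ or $\tilde p_\ell(\Delta_\ell)$ exceeds $n^{-1/3}$, since $\varpi_n\le e^{-cn^{1/3}}$ there. On the rest, $\tilde p_\ell$ concentrates near the true atoms, and the choice of $F_\ell$ gives $\tilde p_\ell(\mathcal V_{\ell h})\to w^*_{\ell h}$ uniformly.

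*Step 2.* Discard $\{H>n^{1/100}\}$, whose probability decays faster than any power of $n$ by (7). If $b=1$, take $B=\{\Delta_1>n^{-1/6}\}$. For large $n$, (10) gives $\eta(B)\ge\alpha/2$, while $\tilde p_1(B)\le n^{-1/6}$. By (9) and $\psi(u)\ge a\log(1+u)$, the set $\{\alpha>A\}$ contributes at most $n^{-aA/120}$. Discard it. If $b=0$, this set is empty.

*Step 3.* Fix a small $\varepsilon>0$. Suppose that the leading atom $\iota$ has $\tilde p_\ell$-weight below $n^{-\varepsilon}$. Then removing any $N=\lfloor w^*_\iota n^\varepsilon/4\rfloor$ atoms of $\tilde p_\ell$ leaves mass at least $w^*_\iota/4$.

For gamma or stable children, the mass left after $N$ size-biased picks is, given $\Lambda$, a product of independent $\mathrm{Beta}(\theta'+i\sigma,1-\sigma)$ variables, $i\le N$ (Perman et al., 1992). Here $\theta'=a\alpha$ in the gamma case and $\theta'=0$ in the stable case. For integer $r$, the $r$th moment of this product is at most
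$$\prod_{i\le N}\exp\Big\{-\frac{r(1-\sigma)}{aA+i+r}\Big\}\le C_rN^{-r(1-\sigma)}.$$
In case (II), $P_\eta$ has density $e^{a\alpha/\sigma-|\nu|}\le e^{aA/\sigma}$ with respect to the stable law, so a bound of the same form holds. As $r$ is arbitrary, we may discard this event. By (4), we now have $w_\iota\ge n^{-\varepsilon}$ and $1+|q_\ell|\le n^\varepsilon$.

*Step 4.* Put $y_\ell=(1+|q_\ell|)p^*_\ell(F_\ell)-q_\ell(F_\ell)$ and $\lambda=n^{1/2-\varepsilon}$. By (4) and $e^{-cx^2}\le Ce^{-x}$,
$$\varpi_n\le C\prod_\ell\exp\{-c\lambda^2|p_{\vartheta_\ell}(F_\ell)-y_\ell|^2-\lambda q_\ell(\Delta_\ell)\}.\tag{12}$$
In Lemma A.1, the sum over labels gives $\prod_\iota\eta(\phi_\iota)\le(\alpha H)^K$. Integrate over $\vartheta$ using Lemma A.2(b). With $\delta=\min_\iota w^*_\iota/4$, the set $\{|q_\ell|>\delta\}$ contributes at most
$$Cn^{C_1\varepsilon-d_*/2}\,\mathcal D_\lambda(|q_\ell|>\delta)\le C_\varepsilon\, n^{C_2\varepsilon}\lambda^{-c}z_n .$$
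This uses Lemma A.4 and, in case (I), (11). The exponents $C_1,C_2,c$ do not depend on $\varepsilon$. For small $\varepsilon$ the bound is $o(z_n)$.

*Step 5.* On what remains, $|q_\ell|\le\delta$, so $w_\iota\ge w^*_\iota/2$ by Step 1. Now (12) holds with $\lambda=\sqrt n$, and the integral over $\vartheta$ is at most $Cn^{-d_*/2}$. By Lemma A.4, the set $\{\sqrt n\max_\ell q_\ell(\chi)>M\}$ contributes at most $\{C\epsilon(M)+o(1)\}z_n$.

Off that set, $|y_\ell-p^*_\ell(F_\ell)|\le CM/\sqrt n$. Lemma A.2(b) then gives
$$n\sum_\ell|p_{\vartheta_\ell}(F_\ell)-y_\ell|^2\ge cn|\vartheta-\vartheta^*|^2-CM^2.$$
Integrating over $\{\sqrt n|\vartheta-\vartheta^*|>M'\}$ yields the second term. ∎

### A.3 Proof of Theorem 3.1

Let
$$G_n(\vartheta)=\prod_\ell\exp\Big\{(\vartheta_\ell-\vartheta^*_\ell)^\top\sum_i\dot l_\ell(Y_{\ell i})-\frac{n_\ell}2(\vartheta_\ell-\vartheta^*_\ell)^\top I_\ell(\vartheta_\ell-\vartheta^*_\ell)\Big\},$$
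$$\Pi^\circ_n=a^K(a\alpha)^{-g}\prod_\iota\frac{\gamma_{j_\iota}k(x^*_\iota,\tau_{j_\iota})}{w^*_\iota}\ \mathsf P(d\Lambda)\,d\vartheta\prod_\ell e^{-\sqrt n|q_\ell|}\mathsf L_\eta(dq_\ell),$$
where $\vartheta$ ranges over $\mathbb R^{d_*}$.

*The normalization of $G_n\Pi_n^\circ$ is $\Pi^*_n$.* The factor $G_n$ gives (iv). By (8), $e^{-\sqrt n|q|}\mathsf L_\eta(dq)$ is $n^{-a\alpha/2}$ times the law in (iii). The marginal of $(\Lambda,(j_\iota))$ is therefore proportional to
$$\alpha^{-g}e^{-v_n\alpha}\prod_\iota\gamma_{j_\iota}k(x^*_\iota,\tau_{j_\iota})\,\mathsf P(d\Lambda).\tag{13}$$
Write $\alpha^{-g}e^{-v_n\alpha}=\Gamma(g)^{-1}\int_{v_n}^\infty(v-v_n)^{g-1}e^{-v\alpha}dv$, and apply the Mecke formula to the $|T|$ distinct labelled points. Since $e^{-v\alpha}\mathsf P(d\Lambda)$ is $e^{-\psi_0(v)}$ times the Poisson law (3), this gives (i) and (ii).

By (7), the mass of (13) is of exact order $Z(\sqrt n)$. Hence $|G_n\Pi^\circ_n|$ is at least $cz_n$ and is $O_{P^*}(z_n)$. It suffices to prove that $\|\tilde\Pi_n-G_n\Pi^\circ_n\|_{TV}=o_{P^*}(z_n)$. Take $M\le1\le M'$.

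*Outside $\mathcal N$.* Lemma A.5 controls $\tilde\Pi_n$, with $\epsilon(M)=0$. Under $\Pi^*_n$, (7) and (11) give $\alpha\to0$ in probability. Also,
$$1-E(e^{-\sqrt nq_\ell(\chi)}\mid\Lambda)\le\{a\alpha\,\bar\eta(\log(1+\chi))\}^{1/2},$$
and the $\Pi_n^*$-mean of the right side tends to zero by Cauchy–Schwarz, (7), (11) and (A2). So $\sqrt nq_\ell(\chi)\to0$ in probability. Finally, the Gaussian mass of $\{\sqrt n|\vartheta-\vartheta^*|>M'\}$ tends to zero in $P^*$-probability as $M'\to\infty$, uniformly in $n$.

*Inside $\mathcal N$.* Lemmas A.1 and A.4 give $\Pi(\mathcal N)\le CM'^{d_*}z_n$ for large $n$. We make three replacements.

First, replace $L_n$ by the likelihood ratio $L_n^\vartheta$ of the finite mixtures $p_{\vartheta_\ell}$. Squared Hellinger distance is subadditive over products, so Lemma A.3 gives $E^*|L_n-L^\vartheta_n|\le C(MM')^{1/2}$ on $\mathcal N$. The expected error is at most $C(MM')^{1/2}M'^{d_*}z_n$.

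Second, replace $L^\vartheta_n$ by $G_n$. Near $\vartheta^*$, the third derivatives of $\log f_\vartheta(y)$ are bounded by a polynomial in $|y|$. Taylor expansion gives $\sup_{\mathcal N}|L^\vartheta_n-G_n|=o_{P^*}(1)$. Moreover $\sup_{\mathcal N}G_n$ is $O_{P^*}(1)$ and does not depend on $M$.

Third, replace $\Pi$ by $\Pi^\circ_n$. For large $n$, the restriction in Lemma A.1 holds throughout $\mathcal N$. On $\mathcal N$ we have
$$a\alpha\Gamma(a\alpha)=1+O(\alpha),\qquad(1+|q_\ell|)^{-a\alpha}e^{\sqrt n|q_\ell|}=1+O(M),\qquad w_\iota^*/w_\iota=1+o(1).$$
Replacing each $\phi_\iota$ by $x^*_\iota$ changes $\prod_\iota\gamma_{j_\iota}k(\phi_\iota,\tau_{j_\iota})$ by amounts whose absolute values, summed over labels, are at most $K(\alpha H)^KM'/\sqrt n$. By (7), (8) and (11), the total variation of $\Pi-\Pi^\circ_n$ on $\mathcal N$ is therefore at most
$$CM'^{d_*}n^{-d_*/2}E\big[\{M+\alpha+o(1)\}\alpha^{K-g}H^Ke^{-v_n\alpha}\big]\le CM'^{d_*}\{M+o(1)\}z_n .$$

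Let $n\to\infty$, then $M\to0$, then $M'\to\infty$, and finally let $\delta\to0$ in Lemma A.2(a). This proves the first assertion.

*The latent samples.* Given $\Lambda$, each $\tilde p_\ell$ is a Dirichlet process with diffuse parameter $a\eta$. The latent likelihood is proportional to $\prod_\iota\gamma_{j_\iota}k(x^*_\iota,\tau_{j_\iota})\prod_\ell\Gamma(a\alpha)/\Gamma(a\alpha+N_\ell)$. So the latent posterior is proportional to (13) with $e^{-v_n\alpha}$ replaced by
$$\prod_\ell\prod_{i=1}^{N_\ell-1}(1+a\alpha/i)^{-1}.$$
On $\{\alpha\le\delta\}$ this product equals $e^{-v_n\alpha+O(\delta)}$. On $\{\alpha>\delta\}$ it is at most $C(1+\alpha)^{-K}n^{-a\delta/2}$, as is seen by separating the first $K$ factors of one group. By (7) and (11), the set $\{\alpha>\delta\}$ has mass $o(Z(\sqrt n))$ under both measures. Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of Theorem 3.2

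Let $\mathcal N_\infty=\{\max_\ell r_\ell(\chi)\le M,\ |\xi|\le M'\}$. Let $\bar{\mathsf R}$ be $\mathsf R$ with each $k(x^*_\iota,\tau)$ replaced by $\bar k(\tau)$. We keep the $t_\ell$ as additional coordinates.

*The prior.* Rescale the measure in Lemma A.1. In case (III), substituting $t_\ell/\sqrt n$ for $t_\ell$ produces the factor $Z(\sqrt n)$.

In case (II), the same factor comes from rescaling the $K$ jumps $\gamma_{j_\iota}$ and the density of $\alpha$. The law of $\sqrt n\nu$ has density $e^{a\alpha/\sigma-|\nu|}$ with respect to the stable law directed by $n^{\sigma/2}\eta$. There is thus the additional factor
$$\exp\Big\{(ga/\sigma-b_0)\alpha-\sum_\ell t_\ell|r_\ell|/\sqrt n\Big\},\tag{14}$$
where $\alpha$ is $n^{-\sigma/2}$ times the total mass of the jumps of $\Lambda^{(n)}$. This factor is bounded on $\{\alpha\le A\}$ and tends to one pointwise.

On $\mathcal N_\infty$, for large $n$, the density of $\Pi|_{\mathcal N}/z_n$ with respect to $\bar{\mathsf R}$ is therefore a constant times
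$$1\{\alpha\le A\}\prod_\iota w_\iota^{-1-\sigma}k(\phi_\iota,\tau_{j_\iota})/\bar k(\tau_{j_\iota}),$$
multiplied by (14) in case (II). The same rescaling of $\mathcal D_{\sqrt n}/Z(\sqrt n)$, with Lemma A.4 and Fatou's lemma, gives $\bar{\mathsf R}(\mathcal N_\infty)<\infty$. By dominated convergence, $\Pi|_{\mathcal N}/z_n$ converges in total variation to $c_*\mathsf R|_{\mathcal N_\infty}$, for a constant $c_*>0$. Since $E^*L_n=1$, replacing the former measure by the latter changes the integral of $\Phi L_n$ by $o_{P^*}(1)$.

*The likelihood.* For fixed $\omega\in\mathcal N_\infty$, we have $\sqrt{n_\ell}(f_{\tilde p_\ell}/f^*_\ell-1)\to S_\ell$ in $L^2(f^*_\ell)$. This implies differentiability in quadratic mean, and hence (van der Vaart, 1998, Lemma 25.14)
$$\log L_n(\omega)=\sum_\ell\Big\{n_\ell^{-1/2}\sum_iS_\ell(Y_{\ell i})-\tfrac12\|S_\ell\|^2\Big\}+o_{P^*}(1).$$
The finite-dimensional laws of $L_n$ thus converge to those of $L$.

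We pass to integrals by an argument in the spirit of Cremers and Kadelka (1986). Draw $\omega^1,\omega^2,\dots$ independently from the normalization of $\mathsf R|_{\mathcal N_\infty}$. The nonnegative variables $L_n(\omega^1)$ converge in law to $L(\omega^1)$, and all have mean one, so they are uniformly integrable. By truncation, $J^{-1}\sum_{i\le J}\Phi(\omega^i)L_n(\omega^i)$ approaches the corresponding integral in $L^1$ as $J\to\infty$, uniformly in $n$. The same holds for $L$. Hence
$$z_n^{-1}\int_{\mathcal N}\Phi\,d\tilde\Pi_n\ \longrightarrow\ c_*\int_{\mathcal N_\infty}\Phi L\,d\mathsf R\tag{15}$$
in distribution, jointly for finitely many $\Phi$.

*Removing the restriction.* By (15) and Lemma A.5, $|\tilde\Pi_n|/z_n$ is tight. It dominates the left side of (15) with $\Phi=1$, for all $M$ and $M'$. Monotone convergence gives $\int L\,d\mathsf R<\infty$ almost surely. Let $M\to\infty$ with $M'=M^2$. By Lemma A.5, (15) then holds for the unrestricted integrals.

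Finally, $L>0$, and $\mathsf R$ charges every partition because $k>0$ and there are infinitely many mother points. Taking ratios proves the theorem. ∎

### A.5 Proof of Theorem 4.1

By Theorem 3.1, it suffices to study the nonrandom law of $T$ given by (5). Within this proof write $\kappa_r=\kappa_0(v,r)$ for $r\ge1$. Then $\kappa_r'=-\kappa_{r+1}$ and $(1/\kappa_1)'=1/\theta(v)$.

*Sufficiency.* Since $V>v_n\to\infty$, it is enough to find the limit of the law of $T$ given $V=v$ as $v\to\infty$.

If $0<\theta<\infty$, then $\kappa_1\sim\theta/v$. Each $\kappa_r$ is monotone, so the monotone density theorem gives $\kappa_r\sim\theta(r-1)!\,v^{-r}$. This yields (6).

If $\theta=0$, the log-convexity of $r\mapsto\kappa_r$ gives
$$\kappa_r\kappa_s/\kappa_{r+s}\le\kappa_1\kappa_{r+s-1}/\kappa_{r+s}\le\theta(v)\to0.$$
So the one-block partition dominates all the others.

If $\theta=\infty$, put $h=1/\kappa_1(v)$. Since $(1/\kappa_1)'\to0$, we have $h=o(v)$ and $\kappa_1(v-h)\sim\kappa_1(v)$. For $r\ge2$,
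$$\kappa_r(v)\le(r-2)!\,h^{-(r-2)}\kappa_2(v-h)=o(\kappa_1(v)^r).$$
So the partition into singletons dominates.

*Necessity.* Take a truth with $K=g+2$. By (13), the law of $T$ is proportional to $P_n(T)\prod_jm(x^*_{B_j})$. Here $P_n$ is the law of the partition generated by $K$ independent draws from $(\gamma_j/\alpha)_j$, when $\mathsf P$ is reweighted by $\alpha^2e^{-v_n\alpha}$. If the law of $T$ converges, so does $P_n$. Under $P_n$, the first two draws coincide with probability
$$\frac{E(e^{-v_n\alpha}\sum_j\gamma_j^2)}{E(e^{-v_n\alpha}\alpha^2)}=\frac{\kappa_2(v_n)}{\kappa_2(v_n)+\kappa_1(v_n)^2}=\frac1{1+\theta(v_n)}.$$
Hence $\theta(v_n)$ converges in $[0,\infty]$. Each $\log\kappa_r$ is convex and decreasing in $v$, so $\log\theta(v)$ is Lipschitz on $[1,\infty)$. Since $v_{n+1}-v_n\to0$, $\theta(v)$ converges as $v\to\infty$. ∎

### A.6 Proof of Theorem 4.2

Put $\varepsilon_n=n^{-1/(2+\beta)}$, $N=n\varepsilon_n^2=\varepsilon_n^{-\beta}$ and $J_n=(\log n)^{d+2}$. Call a sequence of events *negligible* if its posterior probability is $O_{P^*}(1/n)$. We show that every mother jump is much smaller than the value of $\eta$ near the true atoms.

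**Step 1: the marginal likelihood.** Let $\alpha_0=\sum_{j:\tau_j\in\Theta_0}\gamma_j$, so that $\eta\ge c\alpha_0$ on the balls. For small $y$,
$$P(\alpha_0\le y)\le\inf_ue^{uy-G_0(\Theta_0)\psi_0(u)}\le\exp(-cy^{-\sigma_0/(1-\sigma_0)}).$$
For $y_n=(N\log^2n)^{-(1-\sigma_0)/\sigma_0}$, this is at most $e^{-cN\log^2n}$.

Let $X=\sum_\ell\tilde\mu_\ell(\chi)$. From $\psi(u)\le Cu^\sigma$, $\psi_0(v)\le Cv^{\sigma_0}$, Jensen's inequality and (A2), we get $Ee^{-uX}\ge e^{-Cu^\beta}$. Thus
$$P(X\le\varepsilon_nN)\ge e^{-Cu^\beta}-e^{-u\varepsilon_nN}.$$
Taking $u$ to be a large multiple of $1/\varepsilon_n$ makes this at least $e^{-CN}$.

Let $\mathcal K=\{|\vartheta-\vartheta^*|\le\varepsilon_n,\ \max_\ell q_\ell(\chi)\le\varepsilon_n\}$. Restricting Lemma A.1 to $t_\ell\in[N,2N]$ gives
$$\Pi(\mathcal K)\ge n^{-C}e^{-2gN}\{P(X\le\varepsilon_nN)-P(\alpha_0\le y_n)\}\ge e^{-CN}.$$
On $\mathcal K$, Lemma A.3 and $E^*(\log L_n)_+\le1$ give $E^*(\log L_n)_-\le CN$. Apply Jensen's inequality to the prior conditioned on $\mathcal K$, and then Markov's inequality. It follows that $|\tilde\Pi_n|\ge e^{-N\log n}$ with probability tending to one.

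**Step 2: rough bounds.** By Step 1 and Lemma A.2(a), an event is negligible if the integral of $\varpi_n\,d\Pi$ over it is $O(e^{-cN\log^2n})$. This applies to $\{\alpha_0\le y_n\}$ and to $\{\tilde p_\ell(\Delta_\ell)>\varepsilon_n\log n\}$. It also applies to $\{|\tilde\mu_\ell|<1/n\}$, whose prior probability is at most $e^{1-\psi_0(\psi(n))}\le e^{1-cn^\beta}$.

Since $k$ is bounded, there is $\delta_0>0$ such that each set $A_\ell=\{\Delta_\ell>\delta_0\}$ has $k(\cdot,\tau)$-probability at least $1/2$ for all $\tau$. Apply (9) with $B=A_\ell$ and $y=\varepsilon_n\log n/\delta_0$. This shows that $\{|\tilde\mu_\ell|>N\log^2n\}$ is negligible. Because $\sigma>\beta$, it also shows that $\{\alpha>1\}$ is negligible.

Let $\mathcal G$ be the complement of the union of these events. On $\mathcal G$,
$$\tilde\mu_1(A_1)\le x_n:=\varepsilon_n^{1-\beta}\log^3n/\delta_0.$$

**Step 3: adding one cluster.** With probability tending to one, all the observations lie in the cube $Q=[-2\sqrt{\log n},2\sqrt{\log n}]^d$. We work on this event. Regard $L_n$ as a function of the unnormalized measures. We claim that, for large $n$ and all measures $\nu_1,\dots,\nu_g$ of mass at most $n$,
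$$E\big[L_n(\tilde\mu+\nu)\,1\{\alpha\le1,\ \min_\ell(|\tilde\mu_\ell|+|\nu_\ell|)\ge1/n\}\big]\le e^{\sum_\ell|\nu_\ell|+J_n}\,|\tilde\Pi_n|,\tag{16}$$
where $E$ is prior expectation.

The clusters $(\gamma_j,\tau_j,\tilde\mu_{1j},\dots,\tilde\mu_{gj})$ form a Poisson process. Call its mean measure $\mathsf n$. Let $\mathcal C$ be the set of clusters $(\gamma,\tau,\nu')$ with $n^{-4}\le\gamma\le2n^{-4}$ and, for all $\ell$,
$$f_{\nu'_\ell}\ge(1-1/n)f_{\nu_\ell}\ \text{ on }Q,\qquad|\nu'_\ell|\le|\nu_\ell|+n^{-2}.$$
For such a cluster, $L_n(\tilde\mu+\nu)\le CL_n(\tilde\mu+\nu')$ on the event in (16). Integrate this inequality over $\mathcal C$ and use the Mecke formula. The left side of (16), multiplied by $\mathsf n(\mathcal C)$, is then at most
$$C\,E\big[L_n(\tilde\mu)\,1\{\alpha\le2\}\,\#\{\text{clusters in }\mathcal C\}\big]\le Cn^4|\tilde\Pi_n|.$$
So (16) follows once we show that
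$$\mathsf n(\mathcal C)\ge\exp\Big\{-\sum_\ell|\nu_\ell|-C(\log n)^{d+1}\Big\}.\tag{17}$$

We use the moment matching of Ghosal and van der Vaart (2001). Projecting $\nu_\ell$ onto $Q$ preserves its mass and can only increase $f_{\nu_\ell}$ on $Q$. For $x,y\in Q$ we have $|x-y|^2/2\le8d\log n$. A Taylor polynomial of degree $C\log n$ therefore approximates $f(y\mid x)$ with relative error at most $n^{-2}$. By Carathéodory's theorem, some measure $\sum_{i\le J}s_i\delta_{x_i}$ on $Q$, with $J\le C(\log n)^d$, has the same moments as the projected measure up to that degree. It has mass $|\nu_\ell|$, and its mixture is at least $(1-2n^{-2})f_{\nu_\ell}$ on $Q$.

Fix $\gamma\in[n^{-4},2n^{-4}]$ and $\tau\in\Theta_0$. These pairs have mother intensity bounded below. Write $\nu'_\ell$ as a sum of $J$ independent completely random measures, each with $\gamma/J$ in place of $\gamma$. Require the $i$th to have exactly one point in the box
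$$[s_i+n^{-3},s_i+2n^{-3}]\times\{x:|x-x_i|\le n^{-2}\},$$
and to have mass at most $n^{-3}$ from its other points.

By (1) and (A3), the intensity of the box lies between $e^{-s_i}n^{-C}$ and $1$. The other points are independent of those in the box and have mean total mass at most $2an^{-4}$. Each requirement thus has probability at least $e^{-s_i}n^{-C}$. If all of them hold in all groups, the cluster belongs to $\mathcal C$ for large $n$. Multiplying the probabilities proves (17).

**Step 4: no large mother jump.** Put $\bar\gamma_n=(6\sigma/a)J_n^{1-\sigma}x_n^\sigma$. On $\mathcal G\cap\{\max_j\gamma_j\ge\bar\gamma_n\}$, some cluster belongs to
$$\mathcal A=\{\bar\gamma_n\le\gamma\le1,\ \nu_1(A_1)\le x_n,\ \max_\ell|\nu_\ell|\le n\}.$$
By the Mecke formula and (16), the posterior probability of this event is at most
$$e^{J_n}\int_{\mathcal A}e^{\sum_\ell|\nu_\ell|}\,d\mathsf n .$$
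Given $(\gamma,\tau)$, multiplying the law of $\nu_\ell$ by $e^{|\nu_\ell|}$ gives $e^{a\gamma/\sigma}$ times the corresponding stable law. Under the stable law, the Chernoff bound with $u=J_n/x_n$ gives, for $\gamma\ge\bar\gamma_n$,
$$P\{\nu_1(A_1)\le x_n\}\le\exp\{ux_n-a\gamma u^\sigma/(2\sigma)\}\le e^{-2J_n}.$$
The posterior probability is therefore at most $Ce^{-J_n}\int_{\bar\gamma_n}^1\rho_0\le Cne^{-J_n}$, which is negligible.

**Step 5: the labels.** Outside a negligible event, $\max_j\gamma_j\le\bar\gamma_n$ and $\eta\ge cy_n$ on the balls. Given $\Lambda$, the $\tilde\mu_\ell$ and $Y$, an atom in a ball therefore takes any specified label with probability at most
$$C\bar\gamma_n/y_n\le C\varepsilon_n^{\sigma(1-\beta)-(\sigma-\beta)}(\log n)^C=C\varepsilon_n^{\beta(1-\sigma)}(\log n)^C.$$
Labels of distinct atoms are conditionally independent, so this also bounds the probability that it shares its label with any other specified atom. The mass of $\tilde p_\ell$ outside its balls is at most $C\tilde p_\ell(\Delta_\ell)\le C\varepsilon_n\log n$. Both assertions follow. ∎

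### A.7 Proof of Corollary 4.3

If $\sigma$, $b$ and $\sigma_0$ are all positive, apply Theorem 4.2. Otherwise one of the cases (I)–(III) holds. Theorem 3.1 or 3.2 then shows that $\vartheta\to\vartheta^*$ and $|q_\ell|\to0$ under the posterior. Hence
$$E(O_{\ell\ell'}\mid Y)=\sum_{h,h'}w^*_{\ell h}w^*_{\ell'h'}\,\Pi(j_{\ell h}=j_{\ell'h'}\mid Y)+o_{P^*}(1).$$
In cases (II) and (III), the limit is positive by Theorem 3.2. In case (I), apply the sufficiency part of Theorem 4.1, whose proof needs (A2) only for the given truth. By Examples 1 and 2, the limit is positive if $\sigma_0=0$ and zero if $\sigma_0>0$. ∎
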